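\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\allowdisplaybreaks

\title{Gossip Depth versus Momentum Order in\\ Decentralized Stochastic Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized stochastic gradient methods are usually built so that the network average follows a centralized recursion, such as SGD or Nesterov's method. Sun and Yuan combined this design with an inner gossip loop and obtained the complexity $\widetilde{\mathcal O}\big((\frac{\sigma^2}{\mu n\epsilon}+\sqrt{\kappa/(1-\beta)})\log\frac1\epsilon\big)$. We study how far the design can be improved when the average follows a constant-coefficient recursion of order $p$. We prove that the logarithm on the noise term cannot be removed, and that a short inner loop costs a polynomial factor. On bounded-degree graphs this holds for every communication protocol, including nonlinear and time-varying ones with unlimited memory and messages. A new cascaded method attains the exponent. For fixed $p$ and $\kappa$ and small $\epsilon$, the optimal complexity of gossip methods without an inner loop is
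\[
\Theta\left(\left[\frac{\sigma^2}{\mu n\epsilon}+\frac1{\sqrt{1-\beta}}\Big(\frac{\sigma^2\sqrt{1-\beta}}{L\epsilon}\Big)^{\frac1{2p}}\right]\log\frac1\epsilon\right),
\]
so their optimal transient time is $n^{1/(2p-1)}/\sqrt{1-\beta}$. The gossip depth $\log n/\sqrt{1-\beta}$ used by Sun and Yuan is necessary at every constant order, while logarithmic order gives their rate with no inner loop.
\end{abstract}

\section{Introduction}

In decentralized stochastic optimization, $n$ nodes minimize the average of their objectives using noisy gradients and messages between neighbors. The goal is \emph{linear speedup}: reaching accuracy $\epsilon$ in about $\sigma^2/(\mu n\epsilon)$ rounds, as if all samples were pooled. A method does so only once this quantity exceeds its \emph{transient time}, which depends on $n$, the condition number $\kappa=L/\mu$ and the spectral gap $1-\beta$.

Sun and Yuan~\cite{sun} recently proposed MG-ADSGD, whose transient time is $\widetilde{\mathcal O}(\sqrt{\kappa/(1-\beta)})$. This matches the deterministic complexity~\cite{scaman} up to logarithms. Their method has two costs. Each iteration waits for $R\gtrsim\log n/\sqrt{1-\beta}$ gossip rounds and $R$ samples, and the noise term is multiplied by $\log(1/\epsilon)$. The single-loop methods in Table~\ref{tab} use one round and one sample per iteration, but their transient times are polynomial in $n$. Could a better communication protocol remove either cost?

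All of these methods are \emph{mean-preserving}: the average of the local iterates obeys a centralized linear recursion driven by the average gradient. This identity is the starting point of their analyses. The recursion has order one for SGD and order two for momentum methods.

\begin{table}[ht]
\centering
\caption{Transient times for fixed $\kappa$ and $p$, with logarithms suppressed.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Order & Gossip depth & Transient time\\
\midrule
DSGD \cite{pu} & 1 & 1 & $n/(1-\beta)^2$\\
Exact diffusion \cite{huangpu,yuan23} & 1 & 1 & $n/(1-\beta)$\\
DSMT (PL condition) \cite{dsmt} & 2 & 1 & $n^{1/2}/\sqrt{1-\beta}$\\
MG-ADSGD \cite{sun} & 2 & $\widetilde{\mathcal O}(1/\sqrt{1-\beta})$ & $1/\sqrt{1-\beta}$\\
\midrule
Cascaded DSGD (this paper) & $p$ & 1 & $n^{1/(2p-1)}/\sqrt{1-\beta}$\\
Lower bound for gossip methods (this paper) & $p$ & 1 & $n^{1/(2p-1)}/\sqrt{1-\beta}$\\
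\bottomrule
\end{tabular}
\end{table}

In this paper we show that the identity itself is the obstacle. A recent sample must move the average by a prescribed amount, but only nearby nodes know about it, so these nodes must move away from the others. On a suitable non-quadratic objective, every such displacement biases the average in the same direction. The recursion must therefore respond very weakly to recent gradients. A stable response of order $p$ grows at most like a polynomial of degree $p-1$, so the whole method is slow.

\paragraph{Contributions.}
\begin{itemize}
\item We prove lower bounds on every graph for all mean-preserving methods whose averaged recursion has constant coefficients. Communication may be arbitrary. The factor $\log(1/\epsilon)$ on the noise term is necessary at every order, with or without acceleration.
\item We construct Cascaded DSGD, which attains the optimal exponent at every order. At order two it lowers the single-loop transient time from $n^{1/2}/\sqrt{1-\beta}$ to $n^{1/3}/\sqrt{1-\beta}$. With one more order it also accelerates in $\kappa$.
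\item We quantify the exchange between order and depth. A gossip method within a factor $M$ of the rate in~\cite{sun} needs $p(R\sqrt{1-\beta}+\log M)\gtrsim\log(n/\sqrt\kappa)$. Conversely, any pair with $p(1+R\sqrt{1-\beta})$ of order $\log(n+\kappa)$ loses only a logarithm.
\end{itemize}

\paragraph{Notation.}
The letters $c,C$ denote positive absolute constants. Local vectors $y_i$ form the rows of a matrix $Y$, their average is $\bar y$, and $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$. We identify a sequence $(U_j)_{j\ge0}$ with the series $U(w)=\sum_jU_jw^j$. For $\nu\in\mathbb R$ we use the submultiplicative norm $\|U\|_\nu=\sum_j\|U_j\|e^{\nu j}$, and we write $\|U\|_{\ell_2}^2=\sum_j\|U_j\|^2$. Unmarked matrix norms are spectral.

\section{Related Work}

\textbf{Multi-gossip and single-loop methods.}
Accelerated gossip with gradient accumulation gives near-optimal rates for nonconvex~\cite{lu,yuan22} and strongly convex~\cite{sun} problems. Song et al.~\cite{song} showed how to run accelerated gossip~\cite{liu} without an inner loop. Huang, Pu and Nedi\'c~\cite{dsmt} combined this with one momentum buffer in DSMT, which has the shortest single-loop transient time that we know of. Their assumptions are weaker than ours. Our method builds on both works, and its chain of stages resembles higher-order dynamic consensus~\cite{zhu}. Our descent lemma is the inexact-oracle analysis of Nesterov's method~\cite{devolder,jakovetic}, applied to a damped step.

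\textbf{Lower bounds.}
Oracle lower bounds~\cite{scaman,lu,yuan22,kluger} also apply to multi-gossip methods, so they do not separate these from single-loop methods. Other bounds concern one recursion, such as DSGD~\cite{pu,koloskova} or gradient tracking~\cite{alghunaim}. Ours constrain only the dynamics of the average. Describing algorithms by linear recursions follows~\cite{arjevani,sundararajan}. Bias caused by a discontinuous Hessian underlies the lower bounds for local SGD in~\cite{glasgow}. Ball volumes limit noise averaging by gossip in~\cite{berthier}. Lemma~\ref{lem:growth} is an elementary estimate in the style of Tur\'an's power-sum method~\cite{turan}.

\section{Problem Setup}

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from the origin. The minimizer is $x^\star$, and $f^\star=f(x^\star)$.

\begin{assumption}[Objectives]\label{as:f}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Moreover, $\|x^\star\|^2\le\Delta_x$ and $f^\star-\frac1n\sum_i\min f_i\le\Delta_f$.
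\end{assumption}
\begin{assumption}[Stochastic gradients]
Samples are independent across nodes and calls. Each gives an unbiased gradient estimate with variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Network]\label{as:w}
The mixing matrix $W$ is symmetric, doubly stochastic and supported on the communication graph, and $\|W\Pi\|\le\beta\in(0,1)$.
\end{assumption}

Let $V(r)$ be the largest number of nodes in a ball of radius $r$ in the graph.

\begin{definition}[Mean-preserving method]\label{def:mp}
In iteration $k\ge0$, node $i$ chooses a point $y_i^{(k)}$ and receives the mean $g_i^{(k)}$ of $B\le R$ fresh stochastic gradients at that point. The nodes then exchange arbitrary messages for $R$ rounds; we call $R$ the \emph{depth}. Formally, $y_i^{(k)}$ is any measurable function of a shared random seed and of those $g_l^{(k-j)}$ with $j\ge1$ and $\operatorname{dist}(i,l)\le jR$. We require fixed scalars $P_j$, and fixed weights $\pi_j\ge0$ of total mass one, such that on every instance the average and the output satisfy
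\begin{equation}\label{eq:mp}
\bar y^{(k)}=-\sum_{j=1}^kP_j\,\bar g^{(k-j)},\qquad \hat x^{(k)}=\sum_{j=0}^k\pi_j\,\bar y^{(k-j)}.
\end{equation}
The method has \emph{order} $p$ if $P(w)=\sum_{j\ge1}P_jw^j$ is a ratio of polynomials of degree at most $p$.
\end{definition}

The method may depend on the graph, on $\epsilon$ and on all constants in the assumptions. To study the spectral gap we also use a subclass.

\begin{definition}[Gossip method]
A mean-preserving method is a \emph{gossip method} if $Y^{(k)}=-\sum_{j=1}^k\mathsf P_j(W)G^{(k-j)}$ for polynomials $\mathsf P_j$ of degree at most $jR$, with $\mathsf P_j(1)=P_j$. The polynomials may depend on $\beta$, but must serve every $W$ in Assumption~\ref{as:w}.
\end{definition}

With constant parameters, DSGD, gradient tracking and exact diffusion are gossip methods of order one. DSMT has order two. MG-ADSGD also has order two, and its output is a geometric average of the $\bar y^{(k)}$. Definition~\ref{def:mp} further allows any compression, random scheduling or bias correction that preserves the average.

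\begin{definition}[Complexity]
A method \emph{attains accuracy $\epsilon$ in $T=KR$ rounds} if, on every instance, $\sup_k\E\|Y^{(k)}\|_F<\infty$ and $\E f(\hat x^{(k)})-f^\star\le\epsilon$ for all $k\ge K$.
\end{definition}

Constant-parameter analyses such as that of~\cite{sun} give guarantees of this form, since they bound the error by a decaying term plus a floor. Throughout, we put
\[
\chi=\frac1{\sqrt{1-\beta}},\qquad \bar R=R+\chi,\qquad S=\frac{\sigma^2}{L\bar R\epsilon}.
\]

\section{Cascaded DSGD Algorithm}

This section describes the method that matches our lower bounds. We give its communication primitive first.

\subsection{Streaming Gossip Protocol}

Let $\mathsf T_R$ be the Chebyshev polynomial of degree $R$, and define
\[
\widehat W=\frac{\mathsf T_R(W/\beta)}{\mathsf T_R(1/\beta)},\quad W_1=\frac{I+\widehat W}2,\quad W_2=\frac{3I+\widehat W}4,\quad \rho=\frac1{\cosh(R/\chi)},\quad b=\frac R{3\bar R},\quad \eta=(1-b)^2.
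\]
Define polynomials by $\phi_{-1}=\phi_0=1$ and $\phi_{j+1}(\lambda)=(1+\eta)\lambda\phi_j(\lambda)-\eta\phi_{j-1}(\lambda)$, and set
\[
M_j=\widehat W\big(2\phi_j(W_1)-\phi_j(W_2)\big).
\]
Given inputs $H^{(0)},\dots,H^{(k)}$, the protocol returns $\sum_{j=0}^kM_jH^{(k-j)}$. It stores two pairs of matrices, initially zero. On each new input $H$ it updates
\[
(X_s,X_s')\leftarrow\big((1+\eta)W_sX_s-\eta X_s'+\widehat WH,\ X_s+\widehat WH\big),\qquad s=1,2,
\]
and returns $2X_1-X_2$. The three multiplications by $\widehat W$ run in parallel and take $R$ rounds. Combining $W_1$ with $W_2$ makes $\sum_jM_j\Pi$ vanish, which removes the bias from data heterogeneity.

\subsection{Cascaded DSGD}

Algorithm~\ref{alg} passes the gradients through $p-1$ momentum buffers and one optimization stage. It has two variants:
\[
\text{plain: } q=\frac1{8\kappa},\ \alpha=0;\qquad\quad \text{accelerated: } q=\frac1{\sqrt{8\kappa}},\ \alpha=\frac{1-q}{1+q}.
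\]
A damping parameter $\omega>0$ determines the remaining constants:
\[
\gamma=\frac1{4L},\quad a=400p\omega,\quad \vartheta=1-\omega(1-\alpha),\quad \zeta=\alpha^2\Big(1-\frac{1-\alpha}{400p}\Big)^{p-1},\quad \theta=\frac{\omega q}2 .
\]
The output weights are $\pi_j=(1-e^{-\theta})e^{-\theta j}$.

\begin{algorithm}[ht]
\caption{Cascaded DSGD with $p$ stages and depth $R$}\label{alg}
\begin{algorithmic}[1]
\State Initialize $Z_l^{(0)}=E_l^{(0)}=0$ for $l=1,\dots,p$
\For{$k=0,1,2,\dots$}
\State Evaluate $G^{(k)}$ at $Y^{(k)}=Z_p^{(k)}$ with batch size $R$, and set $Z_0^{(k)}=G^{(k)}$
\State $H_l^{(k)}\gets a(Z_{l-1}^{(k)}-E_l^{(k)})$ and $E_l^{(k+1)}\gets E_l^{(k)}+H_l^{(k)}$ for $1\le l<p$
\State $H_p^{(k)}\gets-\omega\gamma\big(\frac{1-\zeta}{1-\alpha}Z_{p-1}^{(k)}+\zeta E_p^{(k)}\big)$ and $E_p^{(k+1)}\gets\vartheta E_p^{(k)}+\omega Z_{p-1}^{(k)}$
\State $Z_l^{(k+1)}\gets\sum_{j=0}^kM_jH_l^{(k-j)}$ by streaming gossip, for $l=1,\dots,p$ in parallel
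\EndFor
\end{algorithmic}
\end{algorithm}

Each node stores $\mathcal O(p)$ vectors and sends $3p$ vectors per round. Eliminating the buffers gives
\begin{equation}\label{eq:tf}
Y(w)=-\omega\gamma\,\big(wM(w)\big)^p\Big(\frac{1-\zeta}{1-\alpha}+\frac{\zeta\omega w}{1-\vartheta w}\Big)\Big(\frac{a(1-w)}{1-(1-a)w}\Big)^{p-1}G(w).
\end{equation}
On averages, $M(w)$ acts as $1/(1-w)$. Hence the algorithm is a gossip method of depth $R$. Its order is $p$ in the plain variant and $p+1$ in the accelerated variant.

\section{Complexity Analysis}

This section states the lower and upper bounds and their consequences. The proofs are in the appendix.

\begin{theorem}[Lower bounds]\label{thm:lb}
Let $\kappa\ge8$, $d>n\ge2$, $\sigma>0$ and $\ell:=\ln\frac{\mu\Delta_x}{8\epsilon}>0$. Suppose that a mean-preserving method of depth $R$ attains accuracy $\epsilon$ in $T$ rounds on all instances with $f_1=\dots=f_n$.
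\begin{enumerate}
\item[(a)] On every graph, $T\ge c\,\dfrac{\sigma^2}{\mu n\epsilon}\,\ell$.
\item[(b)] Suppose that the method has order $p$. On every graph and for every integer $s\ge1$,
\[
A:=\Big(\frac{\sigma^2}{L\epsilon\,sR\,V(psR)}\Big)^{\frac1{2p}}\ge C\quad\Longrightarrow\quad T\ge c\sqrt\kappa\,sR\,A\,\ell .
\]
\item[(c)] Suppose that it is a gossip method of order $p$, and that $\beta\ge1/2$. Then
\[
A:=e^{-3R/\chi}S^{\frac1{2p}}\ge C\quad\Longrightarrow\quad T\ge c\sqrt\kappa\,\bar R\,A\,\ell .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:ub}
Let Assumptions~\ref{as:f}--\ref{as:w} hold, let $p,R\ge1$ be integers, and put $\ell^+=\ln\big(e+\frac{L\Delta_x+\Delta_f}\epsilon\big)$. With $\omega$ as in~\eqref{eq:omega}, Algorithm~\ref{alg} attains accuracy $\epsilon$ in $T$ rounds, where
\begin{align*}
\text{accelerated:}\quad T&\le C\Big[\frac{\sigma^2}{\mu n\epsilon}+p\sqrt\kappa\,\bar R\Big(1+e^{-R/\chi}\big(\sqrt\kappa(1+S)\big)^{\frac1{2p}}\Big)\Big]\ell^+,\\
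\text{plain:}\quad T&\le C\kappa\Big[\frac{\sigma^2}{\mu n\epsilon}+p\bar R\Big(1+e^{-R/\chi}\big(\kappa(1+S)\big)^{\frac1{2p}}\Big)\Big]\ell^+.
\end{align*}
\end{theorem}

\begin{corollary}[Optimal single-loop complexity]\label{cor:single}
Fix $p$ and $\kappa\ge8$. Let $R=1$, $d>n\ge2$, $\beta\ge1/2$, $\Delta_f\le L\Delta_x$, $\epsilon\le\mu\Delta_x/16$ and $S\ge C^p$. The optimal complexity among gossip methods of order $p$ is
\[
\Theta\Big(\Big[\frac{\sigma^2}{\mu n\epsilon}+\chi S^{\frac1{2p}}\Big]\ell\Big).
\]
The two terms balance when $\sigma^2/(\mu n\epsilon)$ is of order $\chi n^{1/(2p-1)}$. On any family of bounded-degree expanders, the same rate is optimal among all mean-preserving methods of order $p$, with constants that also depend on the degree and on $\beta$.
\end{corollary}

\begin{corollary}[Depth versus order]\label{cor:trade}
In the setting of Theorem~\ref{thm:lb}(c), suppose that $\sigma^2/(\mu n\epsilon)=\sqrt\kappa\,\chi$. If $T\le M\sqrt\kappa\,\chi\,\ell$ for some $M\ge2$, then
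\[
p\,(R/\chi+\ln M)\ge c\ln(n/\sqrt\kappa).
\]
Conversely, if $p(1+R/\chi)\ge\ln(n+\kappa)$, then for all $\epsilon>0$ and $\sigma\ge0$ the accelerated variant has
\[
T\le C\Big[\frac{\sigma^2}{\mu n\epsilon}+p\Big(1+\frac R\chi\Big)\sqrt{\frac\kappa{1-\beta}}\Big]\ell^+ .
\]
\end{corollary}

\begin{remark}[Consequences for MG-ADSGD]
Let $n\ge\kappa$ be large and let $M$ be polylogarithmic in $n$. At constant order, Corollary~\ref{cor:trade} forces $R=\Omega(\log n/\sqrt{1-\beta})$, which is the dependence on $n$ of the depth in~\cite{sun}. At depth one it forces $p=\Omega(\log n/\log\log n)$, and $p=\lceil\ln(n+\kappa)\rceil$ stages suffice. The depth in~\cite{sun} also contains $\log(1/\sigma^2)$ when the data are heterogeneous. Ours need not depend on the noise or the heterogeneity, so the upper bound remains valid at $\sigma=0$.
\end{remark}

\begin{remark}[Arbitrary protocols and small spectral gaps]
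Replace each edge of a cubic expander by a path of $m$ edges, and let $I-W$ be one sixth of the Laplacian. Cauchy--Schwarz along the paths turns the expander's Poincar\'e inequality into a gap $\Omega(m^{-2})$, so we may take $\chi\asymp m$. Also $V(r)\le Cm2^{r/m}$. Part (b) with $s=\lceil m/R\rceil$ then extends part (c) to every mean-preserving method on this graph, with $A$ replaced by $e^{-CR/\chi}(S/\chi)^{1/(2p)}$.
\end{remark}

\begin{remark}[Scope]
The lower bounds require constant coefficients in~\eqref{eq:mp}. They do not cover decreasing stepsizes or restarts, which remove the logarithm of part (a) in the centralized setting~\cite{ghadimi}. When $\kappa$ and $p$ grow, our bounds do not match exactly: the accelerated variant uses one more order and loses a factor $p\kappa^{1/(4p)}$. The constants multiplying $R/\chi$ in the two theorems also differ.
\end{remark}

\section{Conclusion}

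We have shown that the order of the averaged recursion limits how soon a decentralized method reaches linear speedup, whatever messages the nodes exchange. Without an inner loop, the optimal transient time at order $p$ grows as $n^{1/(2p-1)}$. A deep gossip loop and a long momentum cascade each remove this polynomial, and Cascaded DSGD interpolates between them. The exact joint dependence on the order and the condition number remains open.

\appendix
\section{Appendix}

\subsection{Lower bounds}

Fix a method as in Theorem~\ref{thm:lb}, with $T=KR$. Let $\e_0,\dots,\e_n$ be orthonormal, and write $y[l]=\langle y,\e_l\rangle$.

Consider first the noiseless instance $f_i(x)=\frac h2\|x-x^\star\|^2$, where $x^\star=\sqrt{\Delta_x}\,\e_0$ and $h\in[\mu,L]$. Here $\bar g^{(k)}=h(\bar y^{(k)}-x^\star)$ whatever the individual nodes do. Thus~\eqref{eq:mp} gives $\bar y(w)=U_h(w)x^\star/(1-w)$ and $\hat x^{(k)}=(1-r_k(h))x^\star$, where
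\begin{equation}\label{eq:U}
U_h=\frac{hP}{1+hP},\qquad \sum_kr_k(h)w^k=\frac{1-\pi(w)U_h(w)}{1-w}.
\end{equation}
The queries are bounded in expectation, so $U_h$ has bounded coefficients. Accuracy gives
\begin{equation}\label{eq:res}
|r_k(h)|\le\sqrt{2\epsilon/(\mu\Delta_x)}=\tfrac12e^{-\ell/2}\qquad(k\ge K,\ h\in[\mu,L]).
\end{equation}
We use Chebyshev's extremal inequality~\cite{rivlin}: if $Q$ is a real polynomial of degree at most $t$ and $0<\varrho\le1/\sqrt2$, then
\begin{equation}\label{eq:cheb}
|Q(0)|\le\Big(\frac{1+\varrho}{1-\varrho}\Big)^t\max_{[\varrho^2,1]}|Q|\le e^{3\varrho t}\max_{[\varrho^2,1]}|Q|.
\end{equation}
In the next three lemmas, fix $h\in[4\mu,L/2]$ and put
\[
\Sigma_J=h\sum_{j=1}^J|P_j|,\qquad \delta_s=55\sqrt{h\epsilon Rs}/\sigma .
\]

\begin{lemma}[\sc Window lemma]\label{lem:window}
For integers $1\le s\le J$,
\begin{equation}\label{eq:win}
\Sigma_J-\Sigma_{J-s}\le\delta_s\sqrt{V(JR)}\,(1+\Sigma_J).
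\end{equation}
For a gossip method with $\beta\ge1/2$, we also have
\begin{equation}\label{eq:wing}
\Sigma_J\le4\delta_Je^{3JR/\chi}(1+\Sigma_J).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The instance.} Give every node the objective
\[
f(y)=\frac h2\|y\|^2+\frac h6\,y[0]\,\|y\|.
\]
The function $y[0]\|y\|$ is continuously differentiable. For $y\ne0$ and $u=y/\|y\|$, its Hessian is $\e_0u^\top+u\e_0^\top+u[0](I-uu^\top)$, which has norm at most $3$. Hence $f$ is $\frac h2$-strongly convex and $\frac{3h}2$-smooth, with minimizer $0$. Moreover,
\begin{equation}\label{eq:cone}
f(y)\ge\frac h3\|y\|^2,\qquad \|\nabla f(y)\|\le\frac{3h}2\|y\|,\qquad \frac{\|y\|}6\le\frac{\nabla f(y)[0]}h-y[0]\le\frac{\|y\|}3 .
\end{equation}
A sample at node $l$ returns $\nabla f(y)\pm\sigma\e_l$ with a fair random sign. Thus $g_l^{(k)}=\nabla f(y_l^{(k)})+\xi_l^{(k)}\e_l$, where $\xi_l^{(k)}$ is $\sigma$ times the mean of $B$ signs.

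\emph{Accuracy forces the queries to be small.} Let $m_k=\frac1n\sum_i\E\|y_i^{(k)}\|$ and $\mathsf d_k=\E\bar g^{(k)}[0]/h-\E\bar y^{(k)}[0]$. By~\eqref{eq:cone}, $m_k/6\le\mathsf d_k\le m_k/3$, and both sequences are bounded. Taking expectations in~\eqref{eq:mp} gives
\[
\E\hat x[0](w)=-\pi(w)U_h(w)\,\mathsf d(w)\qquad(0<w<1).
\]
By~\eqref{eq:U} and~\eqref{eq:res}, $\liminf_{w\uparrow1}\pi(w)U_h(w)\ge1/2$. Accuracy and~\eqref{eq:cone} give $|\E\hat x^{(k)}[0]|\le\sqrt{3\epsilon/h}$ for $k\ge K$. Therefore
\begin{equation}\label{eq:abel}
\limsup_{w\uparrow1}\,(1-w)\sum_km_kw^k\le12\sqrt{3\epsilon/h}\le21\sqrt{\epsilon/h}.
\end{equation}

\emph{Recent noise forces them to be large.} Let $\mathcal I=\{J-s+1,\dots,J\}$ and $k\ge J$. Define
\[
N_l=\sum_{j\in\mathcal I}P_j\xi_l^{(k-j)},\qquad \varsigma_l=\operatorname{sign}N_l,
\]
with $\operatorname{sign}0=0$, so that $\E\varsigma_l=0$. As $N_l$ is a weighted sum of independent signs, $\E N_l^4\le3(\E N_l^2)^2$. H\"older's inequality then gives $\E|N_l|\ge(\E N_l^2/3)^{1/2}$.

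Coordinate $l$ of~\eqref{eq:mp}, multiplied by $n$, reads
\[
\sum_iy_i^{(k)}[l]+\sum_{j=1}^kP_j\sum_i\nabla f(y_i^{(k-j)})[l]=-\sum_{j=1}^kP_j\xi_l^{(k-j)}.
\]
Multiply by $\varsigma_l$ and take expectations. The right side becomes $-\E|N_l|$. By induction and the triangle inequality, $y_i^{(t)}$ depends on $\xi_l^{(t')}$ only if $t'<t$ and $\operatorname{dist}(i,l)\le(t-t')R$. Hence the terms on the left with $j\ge J$ or $\operatorname{dist}(i,l)>JR$ are independent of $\varsigma_l$, and they vanish.

Now average over $l$. For each $i$, the vector $\sum_{l:\operatorname{dist}(i,l)\le JR}\varsigma_l\e_l$ has norm at most $\sqrt{V(JR)}$. Therefore
\[
\frac\sigma{\sqrt{3B}}\Big(\sum_{j\in\mathcal I}P_j^2\Big)^{1/2}\le\sqrt{V(JR)}\Big(m_k+\frac{3h}2\sum_{j=1}^J|P_j|\,m_{k-j}\Big).
\]
Multiply by $(1-w)w^k$, sum over $k\ge J$ and apply~\eqref{eq:abel}. Since $B\le R$ and $\frac32\cdot21\sqrt3\le55$, we obtain
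\[
h\sqrt s\Big(\sum_{j\in\mathcal I}P_j^2\Big)^{1/2}\le\delta_s\sqrt{V(JR)}(1+\Sigma_J).
\]
Cauchy--Schwarz gives~\eqref{eq:win}.

\emph{Gossip methods.} We may assume $\delta_J\le1/4$, since otherwise~\eqref{eq:wing} is trivial. For $\lambda\in[0,\beta]$, run the same instance with $W=I-(1-\lambda)\Pi$. The diagonal entries of $\mathsf P_j(W)$ equal
\[
\tilde P_j(\lambda)=\tfrac1nP_j+(1-\tfrac1n)\mathsf P_j(\lambda).
\]
Its off-diagonal entries are all equal and its columns sum to $P_j$. Its absolute column sums are therefore at most $2|\tilde P_j(\lambda)|+|P_j|$. Coordinate $l$ of the query at node $l$ satisfies
\[
y_l^{(k)}[l]+\sum_{j=1}^k\sum_i\mathsf P_j(W)_{li}\nabla f(y_i^{(k-j)})[l]=-\sum_{j=1}^k\tilde P_j(\lambda)\xi_l^{(k-j)}.
\]
Multiply by the sign of $\sum_{j\le J}\tilde P_j(\lambda)\xi_l^{(k-j)}$ and take expectations. The gradient terms with $j\ge J$ vanish. Averaging over $l$ and applying~\eqref{eq:abel} as before, we get
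\[
\psi(\lambda):=h\sqrt J\Big(\sum_{j\le J}\tilde P_j(\lambda)^2\Big)^{1/2}\le\delta_J\big(1+\Sigma_J+2\psi(\lambda)\big).
\]
Thus $\psi\le2\delta_J(1+\Sigma_J)$ on $[0,\beta]$. The polynomial $Q(x)=\psi(1-x)^2$ has degree at most $2JR$, and $\Sigma_J\le\psi(1)$. Inequality~\eqref{eq:cheb} with $\varrho=1/\chi$ proves~\eqref{eq:wing}.
\end{proof}

\begin{lemma}[\sc Growth lemma]\label{lem:growth}
Suppose that the method has order $p$ and that $\Sigma_{ps}\le\delta(1+\Sigma_{ps})$ for some $0<\delta\le88^{-p}$. Then $\|hP\|_{-\nu}\le1/10$ for $\nu=88\delta^{1/p}/s$.
\end{lemma}

\begin{proof}
Expand $U_h=-\sum_{i\ge1}(-hP)^i$. Its coefficients up to degree $ps$ have absolute sum at most $\Sigma_{ps}/(1-\Sigma_{ps})\le2\delta$.

The function $U_h$ is a ratio of polynomials of degree at most $p$, and its coefficients are bounded. After cancellation, its denominator is therefore $\prod_{i=1}^p(1-z_iw)$ with $|z_i|\le1$, where some $z_i$ may be zero. Put $Q(w)=\prod_{i=1}^p(1-z_i^sw^s)$. Then $QU_h$ is a polynomial of degree at most $p+p(s-1)=ps$, so $\|QU_h\|_0\le2^p\cdot2\delta$. Since $\nu s\le1$,
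\[
\|U_h\|_{-\nu}\le\|QU_h\|_0\,\|1/Q\|_{-\nu}\le\frac{2^{p+1}\delta}{(1-e^{-\nu s})^p}\le2\delta\Big(\frac4{\nu s}\Big)^p\le\frac1{11}.
\]
The claim follows from $hP=\sum_{i\ge1}U_h^i$.
\end{proof}

\begin{lemma}[\sc Delay lemma]\label{lem:delay}
We always have $K\ge\frac\ell6\sqrt{h/\mu}$. If $\|hP\|_{-\nu}\le1/10$ for some $\nu>0$, then $K\ge\frac\ell{6\nu}\sqrt{h/\mu}$.
\end{lemma}

\begin{proof}
Put $\varrho=\sqrt{\mu/h}\le1/2$. By~\eqref{eq:U},
\[
r_K(hx)=1+\sum_{i=1}^K(-x)^ic_i,
\]
where $c_i$ is the sum of the coefficients of $\pi\cdot(hP)^i$ up to degree $K$. This polynomial is bounded by $\frac12e^{-\ell/2}$ on $[\varrho^2,1]$, so~\eqref{eq:cheb} gives the first claim.

Under the second hypothesis, $|c_i|\le e^{\nu K}10^{-i}$. Truncate the polynomial at degree $t=\lfloor\ell/(6\varrho)\rfloor$. This changes it by at most $e^{\nu K}10^{-t}/9$ on $[0,1]$. Apply~\eqref{eq:cheb} to the truncation, using $(\frac{1+\varrho}{1-\varrho})^t\le\min\{e^{\ell/2},3^t\}$. We get $1\le\frac12+e^{\nu K}(3/10)^t/9$. Hence $\nu K\ge t+1\ge\ell/(6\varrho)$.
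\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
(a) Take $h=4\mu$ and $s_0=\sigma^2/(1100^2h\epsilon Rn)$. It suffices to prove $K\ge s_0\ell/6$. If $s_0<1$, this follows from the first claim of Lemma~\ref{lem:delay}. Otherwise let $s=\lfloor s_0\rfloor\ge s_0/2$. Since $V\le n$, inequality~\eqref{eq:win} gives
\[
\Sigma_{ts}-\Sigma_{(t-1)s}\le(1+\Sigma_{ts})/20\qquad(t\ge1).
\]
Hence $1+\Sigma_{ts}\le(20/19)^t$, and
\[
\|hP\|_{-1/s}\le\sum_{t\ge1}\frac1{20}\Big(\frac{20}{19}\Big)^te^{-(t-1)}<\frac1{10}.
\]
Lemma~\ref{lem:delay} gives $K\ge s\ell/3$.

For the other parts take $h=L/2$. Lemmas~\ref{lem:growth} and~\ref{lem:delay} show that
\begin{equation}\label{eq:comb}
\Sigma_{ps}\le\delta(1+\Sigma_{ps})\quad\text{and}\quad\delta^{-1/p}\ge88\quad\Longrightarrow\quad T\ge c\sqrt\kappa\,sR\,\delta^{-1/p}\ell .
\end{equation}

(b) Apply~\eqref{eq:win} to the window $\{1,\dots,ps\}$. We may take $\delta=\delta_{ps}\sqrt{V(psR)}$. Since $(55\sqrt p)^{1/p}\le55$, we have $\delta^{-1/p}\ge A/55$. Now use~\eqref{eq:comb}.

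(c) Let $s=\lceil\chi/R\rceil$, so that $\bar R/2\le sR\le\bar R$. By~\eqref{eq:wing} we may take $\delta=4\delta_{ps}e^{3psR/\chi}$. Then $\delta^{-1/p}\ge A/(220e^3)$, and~\eqref{eq:comb} applies.
\end{proof}

\subsection{Upper bounds}

Throughout this subsection we assume $a\le b$. Note that $b\le1/3$.

\begin{lemma}[\sc Gossip lemma]\label{lem:gossip}
We have $M_j\mathbf 1=\mathbf 1$, $\|M_j\Pi\|\le6\rho e^{-bj/2}$ and $\sum_jM_j\Pi=0$.
\end{lemma}

\begin{proof}
The first claim follows from $\phi_j(1)=1$. Since $\operatorname{arccosh}(1/\beta)\ge1/\chi$, we have $\|\widehat W\Pi\|\le\rho$. Also $1-\rho\ge R^2/(R^2+2\chi^2)\ge4b^2$. Every eigenvalue $\lambda$ of $W_1$ or $W_2$ on $\mathbf 1^\perp$ therefore lies in $[0,1-b^2]$. We can write $(1+\eta)\lambda=2(1-b)\cos t$ with $t\in(0,\pi/2]$, and solving the recurrence gives
\[
\phi_j(\lambda)=(1-b)^j\Big(\frac{\cos((j+\frac12)t)}{\cos(t/2)}+b\,\frac{\sin jt}{\sin t}\Big).
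\]
Thus $|\phi_j(\lambda)|\le e^{-bj}(2+bj)\le2e^{-bj/2}$, which proves the second claim. Summing the recurrence gives $\sum_{j\ge0}\phi_j(\lambda)=\frac{1-\eta}{(1+\eta)(1-\lambda)}$. The last claim follows because $I-W_1=2(I-W_2)$.
\end{proof}

We compare the algorithm with a damped Nesterov sequence. For a state $(x,v)$ and a vector $g$, define the full step
\[
x^+=v-\gamma g,\qquad v^+=x^++\alpha(x^+-x).
\]
Starting from zero, let $(x_{k+1},v_{k+1})=(1-\omega)(x_k,v_k)+\omega(x_k^+,v_k^+)$, where the full step uses $\bar g^{(k)}$. In the plain variant $x_k=v_k$, and we put $\Phi=f(x)-f^\star$. In the accelerated variant we put
\[
\Phi=f(x)-f^\star+\frac\mu4\|z-x^\star\|^2,\qquad z=v+\frac{v-x}q .
\]
In both cases $\Phi$ is convex in the state. Write $\Phi_k$ for its value at $(x_k,v_k)$, and set
\[
\Psi_k=\frac1n\sum_i\|y_i^{(k)}-v_k\|^2,\qquad g_k=\frac1n\sum_i\nabla f_i(y_i^{(k)}).
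\]
Smoothness gives $f(u)-f^\star\le2(f(u')-f^\star)+L\|u-u'\|^2$ for all $u,u'$. In the accelerated variant, $L\|v-x\|^2\le Lq^2\|z-x\|^2\le\Phi$. Hence, in both variants,
\begin{equation}\label{eq:val}
f(v_k)-f^\star\le3\Phi_k,\qquad \frac1n\sum_if(y_i^{(k)})-f^\star\le6\Phi_k+L\Psi_k .
\end{equation}

\begin{lemma}[\sc Descent lemma]\label{lem:descent}
For all $k\ge0$,
\[
\E\Phi_{k+1}\le(1-\omega q)\E\Phi_k-\frac{\omega\gamma}4\E\|g_k\|^2+2\omega L\,\E\Psi_k+\frac{\omega^2\gamma\sigma^2}{nR}.
\]
\end{lemma}

\begin{proof}
Condition on the past and drop the index $k$. The affine function $\underline f(u)=\frac1n\sum_i[f_i(y_i)+\langle\nabla f_i(y_i),u-y_i\rangle]$ has gradient $g$. It satisfies $\underline f\le f$ and
\[
\underline f(u)+\frac\mu4\|u-v\|^2-\frac\mu2\Psi\le f(u)\le\underline f(u)+L\|u-v\|^2+L\Psi .
\]
Consider the full step with the noiseless vector $g$. The upper estimate gives
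\begin{equation}\label{eq:step}
f(x^+)\le\underline f(v)-\tfrac34\gamma\|g\|^2+L\Psi .
\end{equation}
In the plain variant, $\underline f(v)\le f(x)$ and $\underline f(v)\le f^\star+\|g\|^2/\mu+\mu\Psi/2$. Insert these into~\eqref{eq:step} with weights $1-q$ and $q=\gamma\mu/2$.

In the accelerated variant, $q^2=\gamma\mu/2$ and $z^+=(1-q)z+qv-\gamma g/q$. Therefore
\[
\frac\mu4\|z^+-x^\star\|^2\le\frac\mu4\big[(1-q)\|z-x^\star\|^2+q\|v-x^\star\|^2\big]-\big\langle g,(1-q)(v-x)+q(v-x^\star)\big\rangle+\frac\gamma2\|g\|^2.
\]
Add this to~\eqref{eq:step}. The affine terms sum to $(1-q)\underline f(x)+q\underline f(x^\star)$, which we bound using $\underline f(x)\le f(x)$ and the lower estimate at $u=x^\star$. In both variants the result is
\[
\Phi^+\le(1-q)\Phi-\tfrac\gamma4\|g\|^2+2L\Psi .
\]
By convexity, the damped noiseless step has value at most $(1-\omega)\Phi+\omega\Phi^+$. The noise $\bar g-g$ has mean zero and second moment at most $\sigma^2/(nR)$. It shifts $x$ by $-\omega\gamma(\bar g-g)$ and $z$ by $1/q$ times that vector. By smoothness, it adds at most $\omega^2(L\gamma^2/2+\gamma/2)\sigma^2/(nR)$ in expectation.
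\end{proof}

\begin{lemma}[\sc Consensus lemma]\label{lem:cons}
There are series $\varepsilon$ and $D$ with $\bar y(w)-v(w)=\varepsilon(w)\bar g(w)$ and $\Pi Y(w)=-D(w)G(w)$. They satisfy
\[
\|\varepsilon\|_\theta\le\frac\gamma{10},\quad \|\varepsilon\|_{\ell_2}^2\le\omega\gamma^2,\quad \|D\|_\theta\le\gamma\Gamma,\quad \|D\|_{\ell_2}^2\le b\gamma^2\Gamma^2,\quad D(1)=0,
\]
where $\Gamma=(C_1a\rho/b)^p$ and $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{The average.} With $u_k=v_k-x_k$, the reference sequence obeys
\[
u_{k+1}=\vartheta u_k-\omega\alpha\gamma\bar g^{(k)},\qquad v_{k+1}=v_k+\omega\alpha u_k-\omega(1+\alpha)\gamma\bar g^{(k)}.
\]
Hence $v_k=-\omega\gamma\sum_{j<k}\frac{1-\alpha^2\vartheta^j}{1-\alpha}\bar g^{(k-1-j)}$. Let $N$ be a random integer with generating function $F(w)=\big(\frac{aw}{1-(1-a)w}\big)^{p-1}$, and put $t_j=\frac{1-\zeta\vartheta^j}{1-\alpha}$ for $j\in\mathbb Z$. Averaging~\eqref{eq:tf} over the nodes gives
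\[
\bar y^{(k)}=-\omega\gamma\sum_{j<k}\E\big[t_{j-N}\mathbf 1_{N\le j}\big]\,\bar g^{(k-1-j)}.
\]
Our choice of $\zeta$ means that $\zeta F(1/\vartheta)=\alpha^2$, so $\E t_{j-N}=\frac{1-\alpha^2\vartheta^j}{1-\alpha}$. Therefore $\varepsilon_0=0$ and $\varepsilon_{j+1}=\omega\gamma\E[t_{j-N}\mathbf 1_{N>j}]$.

We have $0\le t_0\le3$, and $|t_{-i}|\le3+\omega i\vartheta^{-i}\le3e^{100\omega i}$ for $i\ge1$. Also $F(e^{100\omega})\le(1-\frac1{4p})^{1-p}\le\frac43$. Thus $|\varepsilon_{j+1}|\le4\omega\gamma e^{-100\omega j}$. Summing geometric series proves both bounds on $\varepsilon$.

\emph{The disagreement.} By~\eqref{eq:tf},
\[
D=\omega\gamma w^p\Big(\frac{a(1-w)}{1-(1-a)w}M\Pi\Big)^{p-1}\Big(t_0M\Pi+\zeta w\,\frac{1-w}{1-\vartheta w}\cdot\frac{\omega M\Pi}{1-w}\Big).
\]
For $2\theta\le x\le1$ we have $\big\|\frac{1-w}{1-(1-x)w}\big\|_\theta\le1+\frac x{x-\theta}\le3$. This applies to $x=a$ and to $x=1-\vartheta$.

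By Lemma~\ref{lem:gossip}, the $j$th coefficient of $M\Pi/(1-w)$ is $-\sum_{i>j}M_i\Pi$, whose norm is at most $(12\rho/b)e^{-bj/2}$. Since $\omega\le b$ and $\theta\le b/4$, both $M\Pi$ and $\omega M\Pi/(1-w)$ have $\|\cdot\|_\theta\le C\rho/b$ and $\|\cdot\|_{\ell_2}\le C\rho/\sqrt b$. The bounds on $D$ now follow from $\omega\le a$, submultiplicativity and Young's inequality $\|UU'\|_{\ell_2}\le\|U\|_0\|U'\|_{\ell_2}$. Finally, $D$ is the product of $M\Pi$ with an absolutely summable series, so $D(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
For a sufficiently small absolute constant $c_0$, choose
\begin{equation}\label{eq:omega}
\omega=c_0\min\Big\{\frac{qLRn\epsilon}{\sigma^2},\ \frac bp,\ \frac b{p\rho}\Big(\frac q{1+S}\Big)^{\frac1{2p}}\Big\},
\end{equation}
omitting the first entry if $\sigma=0$. Put $\mathcal N=\frac{\gamma\sigma^2}R(\frac\omega n+b\Gamma^2)$. Since $\sigma^2b/(LR)=S\epsilon/3$, this choice ensures
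\[
a\le b,\qquad \Gamma^2\le q/54,\qquad 144\mathcal N/q\le\epsilon/2 .
\]
Fix $k$, and write $\langle X\rangle=\sum_{t=0}^ke^{\theta t}\E X_t$. By Cauchy--Schwarz, convolution with a series $U$ multiplies $\langle\|\cdot\|^2\rangle$ by at most $\|U\|_\theta^2$. The noises at different times are uncorrelated, so for them we use $\|U\|_{\ell_2}^2$ instead. Splitting $\bar g^{(t)}$ into $g_t$ and noise, Lemma~\ref{lem:cons} gives
\[
\langle\|\bar y-v\|^2\rangle\le\frac{\gamma^2}{50}\langle\|g\|^2\rangle+\frac{2\omega\gamma^2\sigma^2}{nR}\langle1\rangle .
\]
Next split $g_i^{(t)}$ into $\nabla f_i(y_i^{(t)})-\nabla f_i(x^\star)$, the noise, and the constant $\nabla f_i(x^\star)$. Smoothness, convexity and~\eqref{eq:val} give
\[
\frac1n\sum_i\|\nabla f_i(y_i^{(t)})-\nabla f_i(x^\star)\|^2\le2L^2\Psi_t+12L\Phi_t,\qquad \frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le2L\Delta_f .
\]
The constant part is multiplied by $\sum_{j\le t}D_j=-\sum_{j>t}D_j$, whose norm is at most $\gamma\Gamma e^{-\theta t}$. Hence
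\[
\Big\langle\frac{\|\Pi Y\|_F^2}n\Big\rangle\le3\gamma^2\Gamma^2\Big(\langle2L^2\Psi+12L\Phi\rangle+\frac{b\sigma^2}R\langle1\rangle+\frac{4L\Delta_f}\theta\Big).
\]
Now $\Psi=\|\bar y-v\|^2+\|\Pi Y\|_F^2/n$. Add the two estimates, use $L\gamma=1/4$ and $\Gamma^2\le q/54$, and absorb the term in $\Psi$. This yields
\begin{equation}\label{eq:s1}
L\langle\Psi\rangle\le\frac\gamma{100}\langle\|g\|^2\rangle+\frac q{12}\langle\Phi\rangle+\frac32\mathcal N\langle1\rangle+\frac{\Delta_f}{18\omega}.
\end{equation}
Since $1-\omega q\le e^{-\theta}-\theta$, the weighted sum of Lemma~\ref{lem:descent} telescopes to
\begin{equation}\label{eq:s2}
\frac q2\langle\Phi\rangle+\frac\gamma4\langle\|g\|^2\rangle\le\frac{\Phi_0}\omega+2L\langle\Psi\rangle+\mathcal N\langle1\rangle .
\end{equation}
Add three times~\eqref{eq:s1} to~\eqref{eq:s2}, and use $\Phi_0\le L\Delta_x$. We obtain
\[
\frac q4\langle\Phi\rangle+L\langle\Psi\rangle\le\frac{L\Delta_x+\Delta_f}\omega+6\mathcal N\langle1\rangle .
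\]
Because $(1-e^{-\theta})e^{-\theta k}\langle1\rangle\le1$, the quantities $\E\Phi_k$ and $\E\Psi_k$ are bounded in $k$, and so is $\E\|Y^{(k)}\|_F$. The output is a convex combination of the queries and the origin, and the origin has weight $e^{-\theta(k+1)}$. Convexity and~\eqref{eq:val} give
\[
\E f(\hat x^{(k)})-f^\star\le13(L\Delta_x+\Delta_f)e^{-\theta k}+144\mathcal N/q .
\]
This is at most $\epsilon$ for all $k\ge C\ell^+/\theta$. Finally, $R/b=3\bar R$ and $\rho\le2e^{-R/\chi}$, so
\[
T\le\frac{CR\ell^+}{\omega q}\le C\Big[\frac{\sigma^2}{q^2Ln\epsilon}+\frac{p\bar R}q\Big(1+e^{-R/\chi}\Big(\frac{1+S}q\Big)^{\frac1{2p}}\Big)\Big]\ell^+ .
\]
Substituting the two values of $q$ completes the proof.
\end{proof}

\subsection{Corollaries}

Write $\tau=\sigma^2/(\mu n\epsilon)$, so that $S=n\tau/(\kappa\bar R)$.

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Here $\bar R\asymp\chi$ and $\ell^+\asymp\ell$. The plain variant gives the upper bound, and Theorem~\ref{thm:lb}(a) and (c) give the lower bound. The relation $\tau\asymp\chi(n\tau/\chi)^{1/(2p)}$ is equivalent to $\tau\asymp\chi n^{1/(2p-1)}$. On a graph of maximum degree $\mathsf D$, use part (b) in place of (c), with $s=1$ and $V(p)\le(\mathsf D+1)^p$.
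\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trade}]
If $\tau=\sqrt\kappa\chi$, then $S\ge e^{-R/\chi}n/\sqrt\kappa$. The quantity in Theorem~\ref{thm:lb}(c) therefore satisfies $A\ge e^{-4R/\chi}(n/\sqrt\kappa)^{1/(2p)}$. That theorem gives $A\le\max\{C,M/c\}$. Taking logarithms proves the first claim.

For the converse, let $x=\max\{1,\tau/(\sqrt\kappa\bar R)\}$. Then $\sqrt\kappa(1+S)\le(n+\kappa)x$, and the hypothesis gives $e^{-R/\chi}(n+\kappa)^{1/(2p)}\le e^{1/2}$. Insert these bounds and $px^{1/(2p)}\le p+x$ into Theorem~\ref{thm:ub}.
\end{proof}

\end{document}
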